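# Markov generators for random fields of small block entropy

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $d\ge2$ and $\epsilon>0$. We show that every ergodic finite-alphabet random field on $\mathbb Z^d$ whose entropy on a cube of side $n$ is $O(n^{d-1}/(\log n)^{d-1+\epsilon})$ is isomorphic to a finite-alphabet nearest-neighbor Markov random field. For $d\geq 3$, so is every free ergodic measure-preserving action of $\mathbb Z^d$ by diffeomorphisms of a compact manifold. The entropy bound $O(n^{d-1})$ is not sufficient. At that order we obtain an exact criterion of a different kind: a field of zero entropy is a function of a finite-alphabet field that is Markov with respect to cubes if and only if it has $\exp O(n^{d-1})$ patterns on a cube of side $n$.

## 1 Introduction

Throughout, $d\ge2$, $|v|$ is the sup norm, and $B_n=\{v\in\mathbb Z^d:|v|\le n\}$. A *field* is a stationary family $X=(X_v)_{v\in\mathbb Z^d}$ with values in a finite set. We write $X(\Lambda)$ for its restriction to $\Lambda$ and $H_n(X)$ for the entropy of $X(B_n)$. Logarithms have base 2. Two fields are *isomorphic* if their shift actions are measure-theoretically isomorphic.

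Following Peres and Shields [16], we say that $X$ has *range at most $R$* if, for every $n\ge0$, the configurations inside $B_n$ and outside $B_{n+R}$ are conditionally independent given $X(B_{n+R}\setminus B_n)$. We call $X$ a *nearest-neighbor Markov field* if, for every finite set $\Lambda$, the configuration $X(\Lambda)$ is conditionally independent of the rest given $X(\partial\Lambda)$. Here $\partial\Lambda$ is the set of sites at $\ell^1$ distance one from $\Lambda$. Such a field has range at most 1.

The range estimator of [16] is designed for all ergodic fields of finite range, without the positivity assumed in [7]. This raises the question of what a finite range says about a field. In one dimension the answer is classical: an ergodic finite-state Markov chain is isomorphic to a Bernoulli shift times a finite rotation [1, 10]. In particular, a chain of zero entropy is periodic. In higher dimensions, a zero-entropy field of finite range obeys the *area law* $H_n=O(n^{d-1})$. Our main result is that slightly below the area law, the Markov property places no restriction on the isomorphism class.

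Put $\gamma=1/(d-1)$, and call a field *thin* if
$$\sum_{j\ge0}2^{-j}H_{2^j}(X)^{\gamma}<\infty .$$
This holds if $H_n(X)=O(n^{d-1}/(\log n)^{d-1+\epsilon})$ for some $\epsilon>0$. Thin fields have zero entropy, and a finite join of thin fields is thin.

If $T$ is a measure-preserving action of $\mathbb Z^d$ on a standard probability space, each finite-valued function $f$ defines a field $(f\circ T^v)_v$. An ergodic action is *free* if $T^u$ is not the identity for any $u\ne0$.

**Theorem 1.** *Every ergodic thin field is isomorphic to a nearest-neighbor Markov field. So is every free ergodic action of $\mathbb Z^d$ whose $\sigma$-algebra is generated by countably many thin fields.*

**Corollary 1.** *A free ergodic measure-preserving action of $\mathbb Z^d$ is isomorphic to a nearest-neighbor Markov field in each of the following cases.*

1. *$d\ge3$, and the action is by Lipschitz maps of a compact Riemannian manifold.*
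2. *$d=2$, the action is on a compact Riemannian manifold, and $T^v$ has Lipschitz constant $\exp O(|v|^a)$ for some $a<1$.*
3. *$d\ge2$, and the action has discrete spectrum.*

No hyperbolicity is assumed, and the invariant measure need not be smooth.

Our second result concerns hidden Markov fields. Let $\mathcal N_n(X)$ be the number of configurations on $B_n$ that have positive probability.

**Theorem 2.** *A field $X$ of zero entropy has the form $X_v=f(Y_v)$, with $Y$ a field of finite range, if and only if $\log\mathcal N_n(X)=O(n^{d-1})$. In that case $Y$ can be chosen to have range at most 1, and to be ergodic if $X$ is.*

The Markov property in Theorem 2 is the one for cubes. The next theorem shows that the exponent $d-1$ in Theorem 1 is the right one.

**Theorem 3.** *There is an ergodic binary field with $\log\mathcal N_n=O(n^{d-1})$ that is not isomorphic to any field of finite range.*

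Theorem 1 is proved in Section 2, and Theorems 2 and 3 in Section 3. Section 4 proves the corollary and discusses open cases and earlier work. We begin with outlines of the two constructions.

*Sketch of proof of Theorem 1.* We recode so that any disagreement between two possible configurations is connected to infinity through disagreements. The boundary of a finite set then determines its interior. At each scale $2^j$ we select nodes, and write a compressed description of the surroundings of each node along walls near it. If two configurations differ at a node, they also differ at its parent on the next scale, whose walls cross those of the child. Thinness makes the densities of the walls summable, so all scales fit into one finite alphabet. The nodes must be functions of the original field, and their positions must add little entropy.

*Sketch of proof of Theorem 2.* At the area law the walls would have infinite total density. We let all scales share the same lines, each of which carries a running sum of hash values. Subtracting the sums on opposite faces of a cube gives about $n^{d-1}$ hash values, and these identify the pattern inside.

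## 2 The wall method

Unless we say otherwise, *connected* means connected by steps of sup norm one. In this section $C$ denotes a constant that depends only on $d$.

**Lemma 1.** *Let $Y$ be a field and $\rho\ge1$. Suppose that for all $y,y'$ in a set of full measure, each site of $D=\{v:y_v\ne y'_v\}$ lies in an infinite subset of $D$ connected by steps of norm at most $\rho$. Then $\widetilde Y_v=Y(v+B_\rho)$ is a nearest-neighbor Markov field isomorphic to $Y$.*

*Proof.* The recoded configurations differ on $D+B_\rho$, all of whose nearest-neighbor components are infinite. If they agree on $\partial\Lambda$, with $\Lambda$ finite, they therefore agree on $\Lambda$. So $\widetilde Y(\Lambda)$ is a function of $\widetilde Y(\partial\Lambda)$. ∎

### 2.1 Beads

We first show how to write about $w^{d-1}$ bits in a cube of side $w$ so that every change produces a large connected disagreement. This must include changes in the position or size of the cube.

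Put $K=2^9$ and $\eta=8^{-d}$. Intervals are intervals of integers, and $a^{(i)}$ is the vector $a$ with its $i$th coordinate deleted.

**Lemma 2.** *There are a finite field $\mathbb F$, a constant $c>0$, and for each $w$ a linear space $\mathcal C_w$ of functions $[0,w)^{d-1}\to\mathbb F$, of dimension at least $cw^{d-1}$, with the following property. Every nonzero $F\in\mathcal C_w$ has at most $\eta w^{d-1}$ zeros, and the set*
$$U(F)=\{a\in[0,w)^d: F(a^{(i)})\ne0\text{ for some }i\}$$
*is connected.*

*Proof.* For a large enough $\mathbb F$, the Gilbert–Varshamov bound gives linear codes in $\mathbb F^w$ with relative distance at least $1-\eta/d$ and dimension $m\ge c'w$. Let $\mathcal C_w$ consist of the symmetric functions whose restriction to each axis-parallel line is a codeword. Its dimension is $\binom{m+d-2}{d-1}$. A nonzero member has support of density at least $(1-\eta/d)^{d-1}\ge1-\eta$.

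Any two points of the support are joined within the support by changing one coordinate at a time. This follows by induction on the number of variables, without using symmetry: any two nonzero parallel slices have supports of density greater than $1/2$, and so overlap.

The set $U(F)$ is a union of lines. Take two of these lines with direction $e_i$ whose positions differ only in coordinate $k$. By symmetry of $F$, interchanging coordinates $i$ and $k$ maps the first line to a line of $U(F)$ that meets both. So all the lines in one direction lie in one component. The same interchange joins different directions. ∎

A *bead* is a cube $Q=q+[0,w)^d$, whose *width* $w\ge K$ is a power of 2, together with a codeword $F\in\mathcal C_w$. At the site $q+a$ it displays

* the *wire symbols* $F(a^{(i)})$, for $1\le i\le d$;
* the *slab labels* $\lfloor Ka_i/w\rfloor$, for $1\le i\le d$;
* the *diagonal flags* $\mathbf 1\{a_i=a_k\}$, for $i<k$.

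An *$i$-section* of $Q$ is a subset obtained by fixing $a_i$. The *main diagonal* is $\{a_1=\dots=a_d\}$. The *enlargement* of $Q$ is the set of sites within distance $2w$ of it.

A *layer* is a collection of beads with disjoint enlargements, all having the same value of $\log w$ modulo 9. This value is the *class* of the layer. The layer displays a blank at sites outside its beads. When two layers are compared, a bead that belongs to exactly one of them is *unmatched*.

**Lemma 3.** *Let $D$ be the set where two layers of the same class differ. Each unmatched bead $Q$ has a connected subset of $D\cap Q$, called its core, such that every site of $D$ is connected within $D$ to some core. Each core is of one of two types.*

* *Dense: it omits at most $\eta w^{d-1}$ sites from each section.*
* *Ribbed: there is a vector $t\ne0$ such that, whenever $t_i\ne0$, the core contains an $i$-section in each of the $K$ slabs in direction $i$. Unless all coordinates of $t$ are equal, it also contains the main diagonal.*

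*Proof.* If $Q$ meets a bead of the other layer that is at least as wide, then $Q$ lies in the enlargement of that bead and meets no other. This leaves three cases.

*Case 1: the other layer has a bead on the same cube.* Then $D\cap Q=U(F-F')$. By Lemma 2 this is a dense core.

*Case 2: $Q$ meets a bead $Q'=Q+t$, with $t\neq0$.* The set $G=Q\setminus Q'$ is connected and lies in $D$. Let the core be the component of $D\cap Q$ that contains $G$.

If $t_i\ne t_k$, the whole set $\{a_i=a_k\}$ in $Q$ lies in $D$. It meets $G$ at an end of the main diagonal, so it lies in the core. The same holds for $Q'$, and this accounts for all disagreements of flags.

A disagreement of wire symbols or slab labels in $Q\cap Q'$ persists along a full chord of $Q\cap Q'$ in some direction $e_k$. If $t_k\ne0$, the chord ends next to $G$. If $t_k=0$, it crosses $Q$ and meets $\{a_i=a_k\}$ for an $i$ with $t_i\neq0$. Either way it lies in the core.

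Finally, if $t_i>0$, the first $i$-section of each slab lies in $D$, because the other layer is blank there or has a smaller slab label. If $t_i<0$, the last one does. So the core is ribbed.

*Case 3: every bead $Q'$ of the other layer that meets $Q$ has a different width.* Each such $Q'$ is also in Case 3, and the widths of $Q$ and $Q'$ differ by a factor of at least $K$. On $Q\cap Q'$, each slab label of the wider bead takes at most two consecutive values. Hence the two layers can agree in $Q\cap Q'$ only within a box $E(Q,Q')\subset Q\cap Q'$ with sides at most $2\min(w,w')/K$. Let the core be $Q$ with these boxes removed.

The sites of $Q$ at distance exactly one from such a box form a connected set that avoids all the boxes. A path in $Q$ can therefore be rerouted around the boxes, and the core is connected. The boxes lie in disjoint cubes $Q'$, so they cover a fraction at most $(6/K)^{d-1}\le\eta$ of any section. Thus the core is dense.

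It remains to consider a disagreement inside $E(Q,Q')$. If it is in a wire symbol or slab label, it persists along a chord of $Q\cap Q'$. One end of this chord is next to a site of the wider bead at which the other layer is blank, and that site lies in a core. If it is in a flag, the two flagged hyperplanes are distinct. We follow the one through the given site, within its own bead, until we first leave $E(Q,Q')$. This path stays in $D$ and ends in a core. ∎

Call two beads *linked* if their widths satisfy $w_1\le w_2\le4w_1$ and their centers are within distance $w_1/8$. They may belong to different layers.

**Lemma 4.** *Cores of linked beads intersect.*

*Proof.* Let $S$ be the cube of side $w_1/2$ concentric with the first bead. It lies in both beads. A dense core of either bead contains more than half of each section of $S$, since $\eta(4w_1)^{d-1}<\frac12(w_1/2)^{d-1}$. A ribbed core contains a whole section of $S$. This settles every case except that of two ribbed cores.

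In that case choose an $i$-section in the first core that passes within $w_1/16$ of the center of the second bead. Let $t$ be the vector belonging to the second core. If $t_k\ne0$ for some $k\ne i$, a $k$-section in the second core meets the chosen section in $S$. Otherwise the second core contains its main diagonal, which meets the chosen section in $S$. ∎

### 2.2 Clocks

Fix a free ergodic action generated by thin fields $X^1,X^2,\dots$. We would like to place nodes on lattices, but the action need not have any periodic factor. The next lemma supplies approximately periodic factors whose entropy is small at all scales simultaneously.

**Lemma 5.** *For each integer $q\ge2$ and each $\epsilon>0$ there is a factor field $\zeta$, with values in $(\mathbb Z/q\mathbb Z)^d$, such that*

(a) *$\mathbf P(\zeta_{e_i}\ne\zeta_0+e_i)\le\epsilon$ for each $i$;*

(b) *$H_m(\zeta)\le C\log(qm)+g(m)$ for $m\ge1$, where $g\geq0$ and $\sum_{j\ge0}2^{-j}g(2^j)^\gamma\le\epsilon$.*

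*Proof.* Let $\delta>0$ be small. There is an $M$ such that, if a subgroup $L\subset\mathbb Z^d$ has no nonzero vector in $B_M$, its annihilator $L^\perp\subset(\mathbb R/\mathbb Z)^d$ is $\delta$-dense. Indeed, Haar measure on $L^\perp$ has Fourier coefficients $\mathbf 1_L$, so it converges weakly to Lebesgue measure as $M\to\infty$. Call such subgroups *sparse*.

For each $L$ choose $\theta^1(L),\dots,\theta^d(L)\in L^\perp$, with $\theta^i(L)$ within $\delta$ of $e_i/q$ when $L$ is sparse. By freeness and ergodicity, some finite join $X$ of the fields $X^k$ almost surely has no nonzero period in $B_M$.

*Local periods.* Let $r$ be a large power of 2. Let $P_z$ be the pattern $X(z+B_{(6d+2)r})$, translated to the origin. A *period* of such a pattern $P$ is a vector $u$ with $|u|\le3r$ such that $P(a)=P(a+u)$ wherever both are defined. Let $L(P)$ be the group generated by the periods. Then
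$$P_z=P_{z'}=P,\quad |z-z'|\le3r\quad\Longrightarrow\quad z-z'\in L(P).\tag{1}$$
A lattice generated by vectors of norm at most $3r$ has a basis of vectors of norm at most $3dr$. So there are at most $r^C$ groups $L(P)$.

The Steinitz lemma [11] states that vectors of norm at most 1 in $\mathbb R^d$ with sum zero can be ordered so that all partial sums have norm at most $d$. Consequently, each $u\in L(P)\cap B_M$ is a sum of periods whose partial sums lie in $B_{6dr}$. It follows that $P(a)=P(a+u)$ for $a\in B_{2r}$.

Thus, if $L(P_z)$ fails to be sparse for some $z\in B_r$, there is a nonzero $u\in B_M$ with $X_a=X_{a+u}$ for all $a\in B_r$. The probability of this tends to 0 as $r\to\infty$.

*Choosing a pattern.* Put
$$\Sigma_v=\bigl\{(P,k):1\le k\le\#\{z\in v+B_r:P_z=P\}\bigr\}.$$
Given a linear order on all possible pairs, let $\widehat P_v$ be the pattern in the least element of $\Sigma_v$. Under a uniformly random order, the least elements of $\Sigma_0$ and $\Sigma_{e_i}$ differ with probability $|\Sigma_0\triangle\Sigma_{e_i}|/|\Sigma_0\cup\Sigma_{e_i}|\le1/r$. We can therefore fix an order for which
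$$\sum_i\mathbf P(\widehat P_0\ne\widehat P_{e_i})\le d/r.\tag{2}$$

Let $z$ be the lexicographically first site of $v+B_r$ with $P_z=\widehat P_v$, and define
$$\phi_v^i=\langle\theta^i(L(\widehat P_v)),v-z\rangle\bmod1,\qquad \zeta_v^i=\lfloor q\phi_v^i\rfloor\bmod q .$$
By (1), if $\widehat P_v=\widehat P_{v+e}$ for a coordinate vector $e$, then $\phi^i_{v+e}=\phi^i_v+\langle\theta^i,e\rangle$.

Consider $\ell$ consecutive steps in direction $e$ along which $\widehat P$ is constant and its group is sparse. The identity $\zeta_{v+e}=\zeta_v+e$ fails at no more than $d(\ell q\delta+1)$ of these steps. By stationarity and (2), its failure probability is at most $d(q\delta+1/\ell)+o(1)$ as $r\to\infty$. Taking $\delta$ small and $\ell$ large proves (a) for all large $r$.

*Entropy.* Traverse $B_m$ along a fixed nearest-neighbor path. At each step, record either that $\widehat P$ is unchanged, or the new value of $(L(\widehat P_v),v-z)$. By (2), each record has entropy at most $C(\log r)/r$.

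The records determine $\zeta$ from the first change onwards. Before that change, each coordinate of $\zeta$ agrees with a function $v\mapsto\lfloor q(\langle\theta,v\rangle+\beta)\rfloor\bmod q$. There are at most $(qm)^C$ such functions on $B_m$, since each is determined by the position of $(\theta,\beta)\in[0,1)^{d+1}$ relative to $O(qm^{d+1})$ hyperplanes.

Also, $\zeta_v$ is a function of $X(v+B_{(6d+3)r})$. So the entropy bound in (b) holds with
$$g(m)=\min\Bigl\{Cm^d\,\frac{\log r}{r},\ H_{m+(6d+3)r}(X)\Bigr\}.$$

Write $r=2^k$ and $b_j=2^{-j}H_{(6d+4)2^j}(X)^\gamma$. Thinness gives $\sum b_j<\infty$. For $j\le k$, put $y_j=k2^{j-k}$. Since $d\gamma-1=\gamma$,
$$2^{-j}g(2^j)^\gamma\le\min\{Cy_j^\gamma,\ kb_k/y_j\}.$$
Summing the two geometric series gives
$$\sum_j2^{-j}g(2^j)^\gamma\le C(kb_k)^{1/d}+\sum_{j>k}b_j .$$
Summability implies $\liminf kb_k=0$, so the right side is at most $\epsilon$ for arbitrarily large $k$. ∎

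### 2.3 Proof of Theorem 1

Suppose first that $X$ is an ergodic field whose shift action is not free. Then $X_{v+u}=X_v$ for some fixed $u\ne0$, and Lemma 1 applies with $\rho=|u|$. So we need only treat the free action of Section 2.2.

**Nodes.** For $j\ge1$, let $\zeta^j$ be given by Lemma 5 with $q=16\cdot2^j$ and $\epsilon=2^{-(2d+1)j}$. A *node of level $j$* is a site $z$ such that
$$\zeta^j_z\equiv0\pmod{2^j},\qquad \zeta^j_{z+u}=\zeta^j_z+u\quad\text{for }|u|\le16\cdot2^j .$$
Nodes of different levels are regarded as distinct. The *color* of $z$ is $\zeta_z^j/2^j\in(\mathbb Z/16\mathbb Z)^d$. Distinct nodes of level $j$ are at least $2^j$ apart, and at least $16\cdot2^j$ apart if they have the same color.

The *parent* $z^+$ is the nearest node of level $j+1$ within distance $2^j$ of $z$, if there is one. Ties are broken lexicographically. By Borel–Cantelli, almost surely $\zeta^j$ makes no error on $B_{4^j}$ for all large $j$. For such $j$, the nodes of level $j$ in $B_{4^j/2}$ are exactly the points there of a coset of $2^j\mathbb Z^d$.

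**Widths.** Put $Z^j=(X^1,\dots,X^{k(j)},\zeta^1,\dots,\zeta^j)$. If $k(j)\uparrow\infty$ slowly enough, then thinness, Lemma 5(b) and subadditivity of $x^\gamma$ give
$$\sum_j2^{-j}H_{2^{j+6}}(Z^j)^\gamma<\infty.\tag{3}$$

Let $I_j(V)$ be minus the logarithm of the probability of the observed pattern $Z^j(V)$. It increases with both $j$ and $V$. The *window* of a node $z$ of level $j$ is the pattern $Z^j(z+B_{2^{j+5}})$.

Let $C_0\ge K$ be a constant to be chosen below, and let $u(z)$ be the least power of 2 with
$$u(z)\ge C_0\bigl(I_j(z+B_{2^{j+5}})+j^2\bigr)^\gamma.$$
Put $\bar u(z)=\min\{u(z),2^j\}$. The *width* of $z$ is
$$w(z)=\max_{k\geq0}4^{-k}\bar u(z_k),$$
where $z_0=z$, $z_{k+1}=z_k^+$, and $k$ ranges over the ancestors that exist. Then $w(z)\le2^j$. A parent's window contains those of its children, so $\bar u(z)\le\bar u(z^+)$. Hence
$$w(z)=\max\{\bar u(z),w(z^+)/4\},\qquad w(z)\le w(z^+)\le4w(z).\tag{4}$$

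**Walls.** Fix integers $\alpha_{j,s}\in[0,2^j)$ for $j\ge1$ and $s=1,2$. They will be chosen at the end. A node $z$ of level $j$ has the $2d$ *walls*
$$\Pi_{i,s}(z)=\{v:v_i=z_i+\alpha_{j,s},\ |v-z|\le4\cdot2^j\}.$$
Nonparallel walls of $z$ intersect. A wall of $z$ also intersects every wall of $z^+$ that is not parallel to it.

A wall of $z$ is *blocked* if it lies within distance $3(w(z)+w(z'))$ of a parallel wall of some node $z'$ of higher level.

A node $z'$ of level at least $j$ is *relevant to $z$* if one of its walls lies within distance $12\cdot2^j+3w(z')$ of $z$. In particular, $z$ is relevant to itself, and any node that blocks a wall of $z$ is relevant to $z$. A relevant node of level $J$ lies within $19\cdot2^J$ of $z$, so there are at most $C$ of them on each level.

The *state* of $z$ consists of its level, its window, and the list of the levels, relative positions and widths of all nodes relevant to it. Call $z$ *good* if

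1. $u(z)\le2^j$;
2. all nodes relevant to it have level at most $2j$;
3. for each $i$, at least one of $\Pi_{i,1}(z),\Pi_{i,2}(z)$ is unblocked.

Call $z$ *alive* if it has an infinite line of ancestors, and it and all its ancestors are good.

**Lemma 6.** *The state of a node determines its width, its color, its blocked walls, and whether it is good. It also determines the relative positions and states of its children.*

*Proof.* The first assertion is immediate. Put $N=2^j$. The window of $z$ determines the nodes of levels $j-1$ and $j$ within $16N$ of $z$. Hence it determines the children and their windows.

Let $x$ be a child. A node of level at least $j$ that is relevant to $x$ is relevant to $z$, and so appears in the list of $z$. A node of level $j-1$ that is relevant to $x$ lies within $10N$ of $z$. Every node of level $j-1$ in that region has its window inside that of $z$. Its parent, if it has one, has a wall within $12N$ of $z$ and so appears in the list. By (4), its width is determined. Thus the list of $x$ is determined. ∎

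**The new field.** For each alive node $z$, of width $w$, place beads along each unblocked wall $\Pi_{i,s}(z)$. Their cubes are $v+[-w/2,w/2)^d$, where $v$ runs over the points of the wall with $v_k-z_k\in(w/32)\mathbb Z$ for all $k\ne i$. The *message* of such a bead is $v-z$ together with the state of $z$.

We check that the messages fit. Put $b=(w/C_0)^{d-1}$. A good node of width $w$ has $1\le j^2\le b$, and its window has probability at least $2^{-b}$. Its list has $O(j)$ entries of $O(j)$ bits each. So there are at most $2^{Cb}$ possible messages of width $w$, with $C$ independent of $C_0$. For large $C_0$ we can fix, for each $w$, an injection of these messages into $\mathcal C_w$.

Assign each bead to a layer according to the following data:

* the indices $i$ and $s$;
* the color of $z$;
* the value of $\log w$ modulo 9;
* the values of $32(v_k-z_k)/w$ modulo 256, for $k\ne i$.

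Beads with the same data have disjoint enlargements. Within one wall, this follows from the last item. For different nodes of the same level, it follows from the separation of equal colors. For nodes of different levels, it holds because the wall of lower level is unblocked.

Let $Y_v$ be the list of symbols displayed at $v$ by the layers. Then $Y$ is a factor of the given action, and its alphabet is finite and depends only on $d$.

**The Markov property.** Compare the configurations of $Y$ produced by two sample points. Call an alive node *shared* if it is alive, with the same position and state, for both. By Lemma 6, all beads of a shared node are matched, and all its alive children are shared. Conversely, if one bead of a node is matched, its message shows that the node is shared.

By Lemma 3, every disagreement is connected to the core of an unmatched bead. The node $z$ that owns this bead is not shared, and so none of its ancestors is shared. All beads of all these nodes are therefore unmatched.

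Adjacent beads along a wall are linked. Where two unblocked walls of a node cross, they carry a linked pair of beads. By (4), the same is true where an unblocked wall of a node crosses one of its parent. Since $d\ge2$ and each node has an unblocked wall in every direction, all the beads of $z$ and its ancestors are joined by links.

By Lemma 4, their cores form a connected set of disagreements. This set is infinite, because the widths tend to infinity. So $Y$ satisfies the hypothesis of Lemma 1, for every choice of the $\alpha_{j,s}$.

**Generation.** Call a node of level $j$ *near* if it lies in $B_{2^j}$. Almost surely, for all large $j$ there are near nodes, and each has a near parent. We will choose the $\alpha_{j,s}$ so that
$$\text{almost surely, all near nodes of sufficiently high level are good.}\tag{5}$$
These nodes are then alive, and their messages can be read from $Y$. Their windows contain the origin, so $Y$ determines $X_0^k$ for every $k$. Hence $Y$ generates, and Lemma 1 completes the proof.

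To obtain (5), take the $\alpha_{j,s}$ independent and uniform, and independent of the sample point. By Fubini's theorem it is enough to prove (5) for this random choice. The nodes and their widths do not depend on $\alpha$.

Call a node of level $J$ *central* if it lies in $B_{2^{J+5}}$. Ancestors of central nodes are central, and so are all nodes relevant to near nodes. Put
$$U_J=2C_0\bigl(I_J(B_{2^{J+6}})+J^2\bigr)^\gamma,\qquad W_J=\sum_{k\ge0}4^{-k}U_{J+k},\qquad p_J=2^{-J}W_J .$$
The sequence $W_J$ is increasing, and $W_J$ bounds both $u(z)$ and $w(z)$ for central nodes of level $J$. By (3) and Jensen's inequality,
$$\sum_Jp_J\le2\sum_J2^{-J}U_J<\infty\quad\text{almost surely.}$$
Fix a sample point at which this holds. From now on, probabilities refer to $\alpha$. Since $p_j\to0$, condition 1 holds for all near nodes of high level.

Let $\delta_J$ be the distance from the origin to the nearest hyperplane containing a wall of a central node of level $J$. The $\delta_J$ are independent, and $\mathbf P(\delta_J\le x)\le Cx2^{-J}$ for $x\ge1$. By Borel–Cantelli, almost surely
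$$\delta_J>\max\{20W_J,\ 2^{J/2+4}\}\quad\text{for all large }J.$$
If a node of level $J$ is relevant to a near node of level $j$, then $\delta_J\le13\cdot2^j+3W_J$. For large $j$ this forces
$$W_J\le2^j,\qquad\delta_J\le2^{j+4},\qquad J\le2j.\tag{6}$$
This gives condition 2.

For $J>j$ put
$$\xi_{jJ}=2^{-j}W_J\,\mathbf 1\{W_J\le2^j,\ \delta_J\le2^{j+4}\}.$$
Say that a wall of level $j$ is *threatened* if, for some $J>j$ with $\xi_{jJ}>0$, its hyperplane is within $6W_J$ of the hyperplane of a parallel wall of a central node of level $J$. By (6), for large $j$ every blocked wall of a near node is threatened.

Condition on the offsets of levels above $j$. The two walls of a node in a given direction are then threatened independently, each with probability at most $C\sum_{J>j}\xi_{jJ}$. There are at most $C$ near nodes on each level. So condition 3 follows from Borel–Cantelli once we show that
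$$\sum_j\mathbf E\Bigl(\sum_{J>j}\xi_{jJ}\Bigr)^2\le\sum_j\sum_{J>j}\mathbf E\,\xi_{jJ}^2+\sum_j\Bigl(\sum_{J>j}\mathbf E\,\xi_{jJ}\Bigr)^2<\infty.\tag{7}$$
The first inequality uses independence in $J$.

The variable $\xi_{jJ}$ vanishes unless $p_J\le2^{j-J}$. In that case
$$\mathbf E\,\xi_{jJ}^2\le Cp_J^2\,2^{J-j},\qquad\mathbf E\,\xi_{jJ}\le Cp_J\le Cp_J^{1/2}\,2^{(j-J)/2}.$$
Summing the first bound over those $j$ for which $p_J2^{J-j}\le1$ gives at most $Cp_J$. The second bound and the Cauchy–Schwarz inequality give
$$\Bigl(\sum_{J>j}\mathbf E\,\xi_{jJ}\Bigr)^2\le C\sum_{J>j}p_J\,2^{(j-J)/2}.$$
Both sums on the right of (7) are thus at most $C\sum p_J$. This proves (5), and with it Theorem 1. ∎

## 3 The running sum method

We use the following standard consequence of the chain rule in lexicographic order. If $X$ has entropy $h$ and $\Lambda$ is finite, then
$$H(X(\Lambda)\mid X(\Lambda^c))\le|\Lambda|h.\tag{8}$$

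*Proof of Theorem 2.* **Necessity.** Let $X_v=f(Y_v)$, where $Y$ has range at most $R$. By (8), $X(B_n)$ is a function of $X$ outside $B_{n+R}$. Given $Y(B_{n+R}\setminus B_n)$, it is therefore independent of itself, and so is determined. Hence $\log\mathcal N_n(X)=O(n^{d-1})$.

**Sufficiency.** We first construct a one-dimensional coloring. For a 2-adic integer $\omega$, let the *level* of $m\in\mathbb Z$ be the 2-adic valuation of $m+\omega$. On $\mathbb Z/7\mathbb Z$, write $a\to b$ if $b-a\in\{1,2,4\}$. This is a tournament in which any two vertices have a common out-neighbor.

Consider the pairs $(\omega,\chi)$, with $\chi:\mathbb Z\to\mathbb Z/7\mathbb Z$, such that
$$\chi(m\pm2^j)\to\chi(m)\quad\text{whenever $m$ has level }j .$$
They form a compact shift-invariant set. It is nonempty, since finite intervals can be colored in decreasing order of level. So it carries an invariant probability measure, under which all levels are almost surely finite.

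Suppose two such pairs have the same colors on an interval $I$, and the same sites of level at least $k$ in $I$. These sites form a progression with difference $2^k$. If there are at least two of them, then exactly one member of each consecutive pair has level $k$, and the tournament identifies it. Hence the sites of level at least $k+1$ also coincide. We refer to this induction as *reading the levels*.

Take independent copies $(\omega_i,\chi_i)$, $1\le i\le d$, and a uniform $\beta\in\mathbb Z/3\mathbb Z$, all independent of $X$. The vector $\omega=(\omega_i)$ determines nested partitions of $\mathbb Z^d$ into dyadic cubes. If $v_1$ has level $j$ under $\omega_1$, let $Q(v)$ be the dyadic cube of side $2^j$ containing $v$. Let $V(v)$ be the set of sites within distance $10\cdot2^j$ of $Q(v)$.

Let $G$ be a large finite abelian group, and put
$$\sigma_v=h_j\bigl(\text{position of $v$ in }Q(v),\ X(V(v))\bigr)\in G,$$
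with functions $h_j$ to be chosen. Define $s_v\in G^3$ by requiring that $s_v-s_{v-e_1}$ equal $\sigma_v$ in component $v_1+\beta$, and 0 in the other two. Start the sums from independent uniform values on the lines parallel to $e_1$. Then
$$Y_v=\bigl(X_v,\ (\chi_i(v_i))_i,\ v_1+\beta\bmod3,\ s_{v-e_1},\ s_v\bigr)$$
is stationary.

We claim that, for suitable $h_j$, the values of $Y$ at distance one from any cube $S=I_1\times\dots\times I_d$ of side $n\ge2$ determine $Y(S)$.

Compare two configurations that agree on this shell. Their colors and residues agree in $S$. On each line parallel to $e_1$, they also have the same sum of the $\sigma_v$ over each residue class in $S$.

Reading the levels in $I_1$ shows that the unique site of highest level is the same for both configurations, and that all other sites have the same levels. Let $j$ be the second highest level, attained at $t$. Then $2^j<n<2^{j+2}$. The sites of $I_1$ of level at least $j$ form a progression with difference $2^j$ and two or three terms. They therefore have distinct residues modulo 3.

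Reading the levels in the other directions shows that the two vectors $\omega$ agree modulo $2^j$. So there is a dyadic cube $Q$ of side $2^j$, common to both configurations, that contains at least $2^{(j-1)(d-1)}$ sites $v\in S$ with $v_1=t$. These sites have a common set $V=V(v)$. It contains $S$, and it contains $V(v')$ for every $v'\in S$ whose first coordinate has level below $j$.

For each of these sites $v$, equality of the sums gives an equation
$$\sigma_v-\sigma'_v+(\text{differences of terms of levels below }j)=0.\tag{9}$$
The system (9) is specified by $j$, the two patterns of $X$ on $V$, and the position and size of $S$ relative to $Q$. By hypothesis, there are at most $\exp(C_X2^{j(d-1)})$ such systems, for a constant $C_X$.

Choose all values of all the $h_j$ independently and uniformly in $G$. If the two patterns on $V$ differ, the terms $\sigma_v-\sigma_v'$ in (9) are independent and uniform, even given the functions of lower level. So the probability that some system with distinct patterns is satisfied is at most
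$$\sum_{j\ge0}\exp(C_X2^{j(d-1)})\,|G|^{-2^{(j-1)(d-1)}}.$$
This is less than 1 for large $G$. Fix functions for which no such system is satisfied.

The two patterns on $V$ must now agree. Hence $X$ agrees in $S$, and so do all the $\sigma_v$ of level below $j$. On each line there is at most one remaining term in each residue class, so these agree too. The running sums therefore agree, which proves the claim.

It follows that the field $\widetilde Y_v=Y(v+B_1)$ is determined on each $B_n$, including $B_0$, by its values on $B_{n+1}\setminus B_n$. So it has range at most 1. This determination passes to ergodic components. If $X$ is ergodic, almost every component still projects onto $X$. ∎

### 3.1 A field at the critical order

*Proof of Theorem 3.* For a 2-adic integer $x$, let $x^*$ be obtained by deleting every $d$th binary digit. Let $\omega$ be a uniform vector of $d$ 2-adic integers, and give $v$ the *index* $((v_i+\omega_i)^*)_{i\le d}$. Given $\omega$, assign independent fair bits to the indices, and let $X_v$ be the bit of the index of $v$. This field is stationary.

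When $m$ is a power of $2^d$, a dyadic cube of side $m$ contains $m^{d-1}$ indices, each at exactly $m$ sites. Covering $B_n$ by $2^d$ such cubes of comparable size gives $\log\mathcal N_n(X)=O(n^{d-1})$.

It also shows that each index occurs $O(n)$ times in $B_n$. So, given $\omega$, the average of a local function over $B_n$ has variance $O(n^{1-d})$. Its conditional mean converges to a constant, by ergodicity of the translation action on $\omega$. Thus $X$ is ergodic.

Suppose $X$ is isomorphic to a field $Y$ of range at most $R$, and realize both on the same space. Then $Y$ has zero entropy. By (8), $Y(B_n)$ is a function of $Y$ on the shell $A_n=B_{n+R}\setminus B_n$.

Given $\epsilon>0$, choose $\rho$ so that $X_0$ can be predicted from $Y(B_\rho)$, and $Y_0$ from $X(B_\rho)$, with error probability at most $\epsilon$. The set $A_n+B_\rho$ consists of $2d$ slabs of bounded thickness. An interval of length $n$ gives $O(n^{1-1/d})$ values of $x^*$, so these slabs contain $o(n^{d-1})$ indices. By Fano's inequality,
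$$H(Y(B_n)\mid\omega)\le H(X(A_n+B_\rho)\mid\omega)+\psi(\epsilon)|A_n|\le o(n^{d-1})+\psi(\epsilon)|A_n|,$$
where $\psi(\epsilon)\to0$ as $\epsilon\to0$. Since $\epsilon$ is arbitrary,
$$H(Y(B_n)\mid\omega)=o(n^{d-1}).\tag{10}$$

Now let $m\ge\rho$ be a power of $2^d$, and consider the dyadic cube of side $m$ that contains the origin. It lies in $B_m$. So $Y(B_{2m})$ predicts $X$ on this cube with expected error fraction at most $3^d\epsilon$. Given $\omega$, majority vote then predicts its $m^{d-1}$ independent bits with average error probability at most $2\cdot3^d\epsilon$. For small $\epsilon$, Fano's inequality gives $H(Y(B_{2m})\mid\omega)\ge m^{d-1}/2$. This contradicts (10). ∎

**Remark 1.** By Theorem 2, this field is a function of an ergodic field of range at most 1. So a function of a finite-range field need not be isomorphic to any finite-range field.

## 4 Extensions and related work

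### 4.1 Smooth actions

*Proof of Corollary 1.* Let $\mu$ be the invariant measure on a compact manifold, and let $e^{\lambda(n)}$ bound the Lipschitz constants of the maps $T^v$, $v\in B_n$.

Monotone functions are differentiable almost everywhere. So, for any center and almost every radius $r$, the points whose distance from the center is within $\delta$ of $r$ have measure $O(\delta)$. Countably many balls with this property generate the Borel sets. Let $X$ be the field defined by the indicator of one of them.

Put $\delta=n^{-2d}$, and approximate $x$ by a point of a net of mesh $\delta e^{-\lambda(n)}$. Specifying that point takes $O(\lambda(n)+\log n)$ bits. By invariance of $\mu$, it predicts each $X_v$, $v\in B_n$, with error probability $O(\delta)$. Fano's inequality gives
$$H_n(X)=O(\lambda(n)+\log n).$$
We can always take $\lambda(n)=O(n)$, so $X$ is thin in cases 1 and 2.

In case 3, the $\sigma$-algebra is generated by countably many eigenfunctions. Each gives a factor that acts by rotations of the circle, and the same estimate applies with $\lambda=0$. In all three cases Theorem 1 applies. ∎

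**Remark 2.** The product of a nearest-neighbor Markov field with an independent i.i.d. field is again such a field. So the conclusions of Theorem 1 and Corollary 1 persist after taking a product with a Bernoulli shift of finite entropy.

### 4.2 What remains open

A logarithmic gap separates Theorems 1 and 3. We do not know whether $H_n=o(n^{d-1})$ suffices in Theorem 1. Nor do we know whether the field $Y$ in Theorem 2 can always be made Markov for all finite sets. Apart from Remark 2, we have not addressed which actions of positive entropy have Markov generators.

### 4.3 Earlier work

Peres and Shields [16] point out that their entropy method rests on rates of convergence, and that a useful rate theory for recurrence had not been established in higher dimensions. Theorem 1 describes how much broader the class handled by their range estimator is than the class of Markov chains. For example, it contains models of every free ergodic action by rotations of a torus.

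Several particular differences between one and higher dimensions are known. Ledrappier [15] found a mixing Markov field of zero entropy, and Hoffman [12] found a Markov field that is K but not Bernoulli. Chandgotia, Han, Marcus, Meyerovitch and Pavlov [5], and Chandgotia and Meyerovitch [6], studied Markov fields without positivity, including fields that are not Gibbs. We know of no earlier theorem that derives a Markov generator from a bound on entropy growth.

Growth rates of entropy type as obstructions to realizing $\mathbb Z^d$ actions are due to Katok and Thouvenot [13]. The estimate in Section 4.1 is essentially their linear bound for smooth actions.

Hierarchies of wires go back to Robinson [17], and were developed by Durand, Romashchenko and Shen [9]. The closest uses of this idea that we know are the soficity criteria of Destombes [8] and Callard [3], for subshifts with little information in each cube. Those results produce topological extensions under computability hypotheses. Theorem 1 has no such hypothesis and produces an isomorphism, but it does not give a support of finite type.

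Lemma 5 plays the role of Krieger's marker lemma [14], with added control of entropy, and its choice of pattern is Broder's min-wise hashing [2]. Theorem 2 uses random binning [4]. Sharing one stream of symbols among all scales is in the spirit of Schulman's tree codes [18].
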